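# Topological Causal Effects under a Distance Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological treatment effects are usually estimated by computing a persistence diagram for every unit. We determine how much of each outcome has to be read when outcomes are $m$-point metric spaces of diameter at most one, accessed through distance evaluations and summarized by Vietoris–Rips silhouettes with a fixed power $r>1$. Suppose there are $n$ units, a known propensity score bounded away from zero and one, and $Q$ evaluations in expectation. For all large $m$, the minimax supremum-norm risk in homology degree zero is, up to constant factors,
$$\min\Big\{1,\ n^{-1/2}+\sqrt{m^{2-1/r}/Q}\Big\}.$$
In each fixed positive degree, $m^{2-1/r}$ is replaced by $m^2$. In degree zero, given the nuisance estimates, the doubly robust estimator of Kim and Lee and its bootstrap can be reproduced to first order once $Q/(nm^{2-1/r})\to\infty$. A bounded ratio does not suffice in general.

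## 1 Introduction

An intervention can change the shape of an outcome while leaving its usual numerical summaries intact. Kim and Lee (2026) measure such changes by the topological average treatment effect (TATE), the mean contrast between the power-weighted silhouettes of the two potential outcomes. They propose a doubly robust estimator and a test of no effect. Souto and Diamantis (2026) extend the analysis to conditional and individual effects.

These procedures begin by computing every diagram. Kim and Lee list this cost among the limitations of their method and attribute it to persistent homology itself. Yet the target is an average, so errors in individual silhouettes can cancel. We ask how far the cost can be lowered without losing statistical accuracy. We study Vietoris–Rips filtrations and count distance evaluations, a natural measure when each distance requires an alignment or a transport computation. Reading $n$ outcomes of $m$ points in full takes $n\binom m2$ evaluations.

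The closest earlier work concerns minimum spanning trees, whose edge lengths are the degree-zero lifetimes. Building on Chazelle et al. (2005), Czumaj and Sohler (2009) estimate the sum of these lengths to fixed relative accuracy with nearly linearly many evaluations. Peng et al. (2025) do the same for the cost of the single-linkage hierarchy. A silhouette is instead normalized by the sum of $r$th powers. Those results do not cover it, since for $r>1$ the $r$th power of a metric need not be a metric. Xin (2026) studies query complexity for persistence statistics of graph zigzags, with additive error. Subsampling methods (Chazal et al., 2015; Cao and Monod, 2022) save computation by averaging summaries of smaller clouds, which introduces bias. We know of no earlier minimax result for the TATE under a computational budget.

**Illustrative example.** Spread a constant fraction of the $m$ points evenly along the $K$ arms of a star, and put the others near randomly chosen tips. The $r$th powers of the lifetimes sum to about $K^r/m^{r-1}$, which stays bounded up to $K=m^{1-1/r}$. A treatment that detaches one point from the star then changes the silhouette by a constant. To exclude this, one must find the arm of nearly every point, at a cost of order $mK=m^{2-1/r}$.

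**Contributions.** For $r>1$, we show that this example is the worst case in degree zero, and that its cost cannot be shared among units. With a known propensity score, this gives the minimax risk for every $n$ and $Q$, with no logarithmic gap (Theorem 4.3). At $r=3$, the power Kim and Lee use for point clouds, root-$n$ accuracy takes order $nm^{5/3}$ evaluations. In positive degrees, reading whole outcomes is optimal. The upper bound rests on an exactly unbiased surrogate for the degree-zero silhouette. We also identify the budget at which this surrogate reproduces doubly robust inference to first order (Theorems 5.1 and 5.2).

## 2 Preliminaries: Silhouettes and Spanning Trees

**Rips silhouettes.** An outcome is a metric $\mathsf d\le1$ on $V=\{1,\dots,m\}$, with $m\ge2$. Its Rips complex at scale $s$ consists of the subsets of diameter at most $s$. (Kim and Lee use $2s$, which only rescales the axes.) Let $\mathcal D_d$ be its degree-$d$ diagram, with the infinite bar removed. With $\Lambda_{(a,b)}(t)=\max\{0,\min(t-a,b-t)\}$, the silhouette (Chazal et al., 2014) is
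$$\phi_d(t)=\frac{\sum_{(a,b)\in\mathcal D_d}(b-a)^r\Lambda_{(a,b)}(t)}{\sum_{(a,b)\in\mathcal D_d}(b-a)^r},\qquad t\in[0,1].$$
We set $\phi_d=0$ for an empty diagram. Silhouettes are $1$-Lipschitz, vanish at $0$, and take values in $[0,1/2]$. We write $\phi$ for $\phi_0$.

**Degree zero.** The diagram $\mathcal D_0$ consists of the points $(0,\ell_e)$, where the $\ell_e$ are the edge lengths of a minimum spanning tree. Put
$$L=\sum_e\ell_e,\quad S=\sum_e\ell_e^r,\quad \beta(s)=\#\{e:\ell_e>s\},\quad F(x)=\int_0^x rs^{r-1}\beta(s)\,ds .$$
Then $F(\infty)=S$. If $G_s$ is the graph joining points at distance at most $s$, then $\beta(s)$ counts the components of $G_s$ that do not contain the point $1$. The next lemma reduces silhouette estimation to estimation of $F$.

**Lemma 2.1.** *Let $g_t(s)=\Lambda_{(0,s)}(t)+(s/r)\mathbf 1\{t<s\le2t\}$, with $r>1$. If $\widehat F$ is the distribution function of a nonzero finite measure on $[0,1]$, then*
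$$\sup_t\Big|\frac{\int g_t\,d\widehat F}{\widehat F(1)}-\phi(t)\Big|\le\frac{5\|\widehat F-F\|_\infty}{S}.$$

## 3 Framework

Let $(X_i,A_i,Y_i^0,Y_i^1)$, $i\le n$, be i.i.d., with covariates $X_i$, binary treatment $A_i$, and potential outcomes that are metrics as above. The TATE is
$$\psi_d(t)=\mathbb E\{\phi_d^1(t)-\phi_d^0(t)\},$$
where $\phi_d^a$ is the silhouette of $Y^a$. Fix $\kappa\in(0,1/2]$ and a known function $\pi$ with $\kappa\le\pi\le1-\kappa$. Let $\mathcal P$ contain all laws satisfying (C1) *consistency*, $Y=Y^A$; (C2) *no unmeasured confounding*, $(Y^0,Y^1)\perp A\mid X$; and (C3) *overlap*, $\mathbb P(A=1\mid X)=\pi(X)$.

A procedure sees every $(X_i,A_i)$ for free. It learns about $Y_i$ only by evaluating distances between pairs of its points. It may randomize, adapt to earlier answers, and move freely between units. It has *budget* $Q$ if it makes at most $Q$ evaluations in expectation under every $P\in\mathcal P$. We study
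$$\mathcal R_d(n,m,Q)=\inf_{\check\psi\text{ with budget }Q}\ \sup_{P\in\mathcal P}\ \mathbb E\|\check\psi-\psi_d\|_\infty .$$
Lower bounds for this model also apply when $\pi$ is unknown.

## 4 Estimation

We first approximate a single silhouette. All proofs are in the appendix.

**Theorem 4.1.** *Let $r>1$ and $0<\eta\le1/2$. There is a randomized procedure that, for every outcome, returns a $1$-Lipschitz function $\widehat\phi$ with $\mathbb E\|\widehat\phi-\phi\|_\infty^2\le2\eta^2$. It makes at most*
$$C_r\,m^{2-1/r}\,\eta^{-1-1/r}\log^4(1/\eta)$$
*evaluations.*

The procedure reads long bars from a net and counts short bars by sampling components of $G_s$. Two features of the bound matter. It contains no logarithm of $m$, and the exponent of $1/\eta$ is below two.

The second feature lets us remove the bias at a constant-factor cost, by the multilevel method of Giles (2008) and Rhee and Glynn (2015). Let $\widehat\phi^{(j)}$ be the output for $\eta=2^{-j}$. Fix an integer $J\ge1$, and put $\vartheta=(3+1/r)/2$ and $p_j=2^{-\vartheta(j-J)}$. With independent $\xi_j\sim\mathrm{Bernoulli}(p_j)$, define the *surrogate silhouette*
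$$\widetilde\phi=\widehat\phi^{(J)}+\sum_{j>J}\frac{\xi_j}{p_j}\big(\widehat\phi^{(j)}-\widehat\phi^{(j-1)}\big).\tag{1}$$
Only the finitely many corrections with $\xi_j=1$ are computed.

**Lemma 4.2.** *Let $r>1$. For every outcome, $\mathbb E\widetilde\phi=\phi$, and the expected number of evaluations is at most $C_r4^Jm^{2-1/r}$. For fixed outcomes $Y_1,\dots,Y_n$, independent surrogates, and any $\omega\in\mathbb R^n$,*
$$\mathbb E\Big\|\sum_i\omega_i(\widetilde\phi_i-\phi_i)\Big\|_\infty\le C_r2^{-J}\sqrt J\,\|\omega\|_2 .$$

Our main result shows that inverse probability weighting (IPW) of these surrogates makes optimal use of the budget.

**Theorem 4.3.** *Fix $r>1$ and $d\ge0$. Put $\chi_0=m^{2-1/r}$ and $\chi_d=m^2$ for $d\ge1$. For all $m\ge m_0(r,d)$, $n\ge1$ and $Q>0$,*
$$\mathcal R_d(n,m,Q)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac{\chi_d}{Q}}\Big\},$$
*with constants depending only on $r,d,\kappa$. For $d=0$, the lower bound holds already for metrics that embed in Euclidean space of unrestricted dimension.*

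**Remark 1 (Choice of $r$).** When diagrams are free, the root-$n$ rate does not depend on $r$. Under a budget, emphasizing long bars has a polynomial price in degree zero.

## 5 Inference

We now allow estimated nuisance functions. Given a propensity estimate $\widehat\pi$ and estimates $\widehat\mu_a$ of $\mu_a(t,x)=\mathbb E\{\phi(t)\mid X=x,A=a\}$, the augmented IPW estimator of Kim and Lee is
$$\widehat\psi=\frac1n\sum_i\widehat\varphi_i,\qquad \widehat\varphi_i=\widehat\mu_1(\cdot,X_i)-\widehat\mu_0(\cdot,X_i)+\widehat\omega_i\{\phi_i-\widehat\mu_{A_i}(\cdot,X_i)\},\tag{2}$$
where $\widehat\omega_i=A_i/\widehat\pi(X_i)-(1-A_i)/\{1-\widehat\pi(X_i)\}$. Their test is calibrated by $\widehat{\mathbb G}_n=n^{-1/2}\sum_i\zeta_i(\widehat\varphi_i-\widehat\psi)$, with Gaussian or Rademacher multipliers $\zeta_i$. Let $\widetilde\psi$ and $\widetilde{\mathbb G}_n$ be the same expressions with $\widetilde\phi_i$ in place of $\phi_i$.

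**Theorem 5.1.** *Let $d=0$ and $r>1$. Fix the sample and any nuisance estimates with $\kappa\le\widehat\pi\le1-\kappa$. Then $\widetilde\psi$ and $\widetilde{\mathbb G}_n$ require at most $C_r4^Jnm^{2-1/r}$ evaluations in expectation, and*
$$\sqrt n\,\mathbb E\|\widetilde\psi-\widehat\psi\|_\infty+\mathbb E\|\widetilde{\mathbb G}_n-\widehat{\mathbb G}_n\|_\infty\le C_r\kappa^{-1}2^{-J}\sqrt J .$$

If $Q/(nm^{2-1/r})\to\infty$, however slowly, we may let $J\to\infty$. The surrogate estimator and bootstrap then inherit any weak limit of the exact ones, including the efficient covariance. For conditions under which those limits exist, see Kim and Lee (2026, Theorem 5.2) and Souto and Diamantis (2026, Theorem 4). Our comparison does not use them.

**Example 5.1 (Training on surrogates).** Theorem 5.1 takes the nuisance estimates as given, but they too can be fitted to surrogates, since $\mathbb E\{\widetilde\phi(t)\mid X,A\}=\mu_A(t,X)$. Consider a linear smoother whose weights $\omega_i(x)$ depend only on covariates and treatments. By Lemma 4.2, the substitution changes its fit at $x$ by at most $C_r2^{-J}\sqrt J\|\omega(x)\|_2$ in expected supremum norm.

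The diverging ratio is necessary for uniform first-order equivalence.

**Theorem 5.2.** *Let $d=0$, $r>1$, $n,m\to\infty$, and $Q=O(nm^{2-1/r})$. Let $\psi^*$ be (2) with $\widehat\pi=\pi$ and either $\widehat\mu_a=0$ (IPW) or $\widehat\mu_a=\mu_a$ (the efficient oracle). Every sequence of estimators $\check\psi$ with budget $Q$ satisfies*
$$\liminf\ \sup_{P\in\mathcal P}\sqrt n\,\mathbb E\|\check\psi-\psi^*\|_\infty>0 .$$

The same constructions limit every test of no topological effect.

**Corollary 5.3.** *In the setting of Theorem 4.3, there are $c,C>0$ depending only on $r,d$ with the following property. Consider a level-$\alpha$ test with budget $Q$ of $H_0:\mathcal D_d^1=\mathcal D_d^0$ a.s. For every $0<\delta\le c$, its power is at most*
$$\alpha+C\delta\sqrt{\min\{n,Q/\chi_d\}}$$
*at some $P\in\mathcal P$ with $\|\psi_d\|_\infty\ge\delta$.*

## 6 Discussion

For Rips silhouettes with $r>1$, a budget of $Q$ distances is worth $\min\{n,Q/\chi_d\}$ fully observed units, up to constants. The number of distances read by the existing estimators can therefore be reduced by a factor of order $m^{1/r}$ in degree zero, and only by a constant factor in higher degrees.

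The results have several limits. We count distance evaluations and not arithmetic operations. Access to coordinates, or low intrinsic dimension, may allow further savings. We do not treat $r\le1$, and our constants deteriorate as $r\downarrow1$. The procedure is designed to establish the rate, and we have not tested it numerically.

## References

- N. Alon and J. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.
- Y. Cao and A. Monod. Approximating persistent homology for large datasets. arXiv:2204.09155, 2022.
- F. Chazal, B. Fasy, F. Lecci, A. Rinaldo, and L. Wasserman. Stochastic convergence of persistence landscapes and silhouettes. *SoCG*, 2014.
- F. Chazal, B. Fasy, F. Lecci, B. Michel, A. Rinaldo, and L. Wasserman. Subsampling methods for persistent homology. *ICML*, 2015.
- B. Chazelle, R. Rubinfeld, and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM J. Comput.*, 2005.
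- A. Czumaj and C. Sohler. Estimating the weight of metric minimum spanning trees in sublinear time. *SIAM J. Comput.*, 2009.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- K. Kim and H. Lee. Topological causal effects. *ICLR*, 2026. arXiv:2603.02289.
- R. Mettu and C. G. Plaxton. Optimal time bounds for approximate clustering. *Mach. Learn.*, 2004.
- R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.
- P. Peng, C. Sohler, and Y. Xu. Sublinear algorithms for estimating single-linkage clustering costs. arXiv:2510.11547, 2025.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno*, 1960.
- H. G. Souto and I. Diamantis. Uncertainty quantification for topological treatment effects. arXiv:2610.41593, 2026.
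- C. Xin. Quantum query complexity of persistence statistics in graph zigzags. arXiv:2609.05813, 2026.

# Appendix

## A Proofs

**Notation.** Put $M=m^{1-1/r}$, so that $L\le MS^{1/r}$ by Hölder's inequality. The symbol $\lesssim$ hides constants depending on $r$, and in Section A.6 also on $d,\kappa$. *Cost* means the number of evaluations. Reading a *row*, that is, all distances from one point, costs at most $m$. Balls $B(v,\rho)$ are closed.

A set is *$\rho$-separated* if its points are more than $\rho$ apart. A *$\rho$-net* of $U$ is a maximal such subset, and it can be built greedily at cost $|U|$ per net point. Write $\operatorname{mst}(W)$ for the minimum spanning tree length of $W$. Shortcutting a walk around that tree gives
$$|N|\le1+2\operatorname{mst}(W)/\rho\quad\text{for every $\rho$-separated }N\subseteq W.\tag{3}$$

We also use Sekanina's (1960) ordering. Walk depth-first around a minimum spanning tree of $V$. List vertices of even depth at their first visit, and those of odd depth at their last. Every second step of the walk lists one of its endpoints, so consecutive listed vertices are at most three steps apart. Each edge is walked twice, so the resulting order satisfies
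$$\sum_{i<m}\mathsf d(v_i,v_{i+1})^r\le2\cdot3^{r-1}S.\tag{4}$$

### A.1 Proof of Lemma 2.1

The function $s\mapsto s^r\Lambda_{(0,s)}(t)$ is absolutely continuous, with derivative $rs^{r-1}g_t(s)$. Integrating up to each $\ell_e$ and summing gives $\int g_t\,dF=S\phi(t)$. The probability distribution functions $\widehat F/\widehat F(1)$ and $F/S$ differ by at most $2\|\widehat F-F\|_\infty/S$. The variation of $g_t$ on $[0,1]$ is at most $1/2+2$. Integration by parts completes the proof. ∎

### A.2 Counting components in one window

The next lemma is the main step toward Theorem 4.1. Randomly truncated searches come from Chazelle et al. (2005). Searching through separated representatives, and weighting by inverse ball sizes, come from Czumaj and Sohler (2009). Step 3 uses $r>1$ to avoid all logarithms of $m$. The lemma needs no bound on the diameter.

**Lemma A.1.** *Let $\sigma,\varepsilon\le1/2$ be powers of two, and put $h=1/(\sigma\varepsilon)$. Let $F_\sigma$ be the distribution function of $dF$ restricted to $(\sigma,2\sigma)$. There is a procedure returning a random finite measure $d\widehat F_\sigma$ such that:*

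*(a) its mean measure is at most $dF_\sigma$;*

*(b) if $S\le1$, then $\mathbb E\|\widehat F_\sigma-F_\sigma\|_\infty\lesssim\varepsilon$;*

*(c) its expected cost is $\lesssim m(L+\sqrt M)(\sigma^{r-1}\varepsilon^{-2}\log^3h+h^{-1})$.*

*Proof.* Put $H_0=h^{3r+1}$ and $H=h^{\lceil r(12r+4)/(r-1)\rceil}$. Then $H\ge H_0$, and $m>H$ implies $H_0^2\le\sqrt M$. Let $\mathcal G=\{\sigma,\sigma/2,\dots,1/h\}$ be the set of *resolutions*.

**Step 1: a search that certifies a component.** Given $v\in V$ and $s\in(\sigma,2\sigma)$, start with $\mathcal C=\{v\}$. Read the row of every point placed in $\mathcal C$. For each $\rho\in\mathcal G$ in decreasing order, keeping the current $\mathcal C$, do the following.

1. While some $y$ has $\rho<\mathsf d(y,\mathcal C)\le s$, add the smallest such $y$ to $\mathcal C$.
2. If no $y$ has $s<\mathsf d(y,\mathcal C)\le s+\rho$, stop and return $E=\{y:\mathsf d(y,\mathcal C)\le\rho\}$.

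The search fails if it never returns. Let $\Gamma$ be the component of $v$ in $G_s$. At resolution $\rho$, the set $\mathcal C$ is $\rho$-separated and $E\subseteq\Gamma$. If the search returns, every $y\notin E$ has $\mathsf d(y,E)>s$, so $E=\Gamma$.

Let $[a_\Gamma,b_\Gamma)$ be the set of scales at which $\Gamma$ is a component, and put $\gamma=\min(s-a_\Gamma,b_\Gamma-s)\le2\sigma$. Suppose the search reaches a resolution $\rho<\gamma$. After the loop, every $y\notin E$ has $\mathsf d(y,E)>s-\rho>a_\Gamma$, so $E=\Gamma$. Every $y\notin\Gamma$ has $\mathsf d(y,\mathcal C)\ge b_\Gamma>s+\rho$, so the search returns.

Thus the search succeeds whenever $\gamma>1/h$. A successful search reads $k=|\mathcal C|$ rows and ends at a resolution
$$\rho\ge\max(\gamma/2,1/h).\tag{5}$$

In the next two steps we construct weights $w=w_1+w_2$ on $V$ and a set $\mathcal B\ni1$ of powers of two. They always satisfy
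$$w(V)\lesssim(L+\sqrt M)\log h,\qquad|\mathcal B|\lesssim\log h.\tag{6}$$
Let $\bar k=\min\{b\in\mathcal B:b\ge k\}$, with $\min\emptyset=\infty$. If $S\le1$, then outside an event of probability $\lesssim1/h$, every successful search will also satisfy
$$\bar k\le4w(\Gamma)/\rho.\tag{7}$$

**Step 2: components with at most $H$ points.** Put $1,2,4,\dots,H$ in $\mathcal B$, and define
$$w_1(v)=\int_{\sigma/(2H)}^{2\sigma}\frac{du}{|B(v,u)|}.$$
We bound these weights by the Caro–Wei random-order argument (see Alon and Spencer, 2016). Order $V$ uniformly at random. Let $\delta(v)$ be the distance from $v$ to the earlier points, with $\delta=\infty$ for the first point. Then $\mathbb P\{\delta(v)>u\}=1/|B(v,u)|$. The points with $\delta>u$ are $u$-separated, so (3) gives $w_1(V)\le2\sigma+2L\log(4H)$.

Join each $v\in\Gamma$ with $\delta(v)\le s$ to a nearest earlier point, which lies in $\Gamma$. This makes a forest on $\Gamma$ whose roots have $\delta>s$. Edges of length at most $s$, one fewer than there are roots, complete it to a tree. Hence
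$$\sum_{v\in\Gamma}\min\{\delta(v),s\}\ge s+\operatorname{mst}(\Gamma).$$
The expectation of the left side is $\sum_{v\in\Gamma}\int_0^s du/|B(v,u)|$. If $|\Gamma|\le H$, the range $u<\sigma/(2H)$ contributes at most $\sigma/2$. Therefore $w_1(\Gamma)\ge\sigma/2+\operatorname{mst}(\Gamma)$, and (3) gives $k\le2w_1(\Gamma)/\rho$. Since $k\le H$, we have $\bar k\le2k$, and (7) follows.

**Step 3: larger components.** If $m\le H$, there are none, and we set $w_2=0$. Otherwise, form $U$ by keeping each point independently with probability $h^{-2}$. If $U$ is empty, again set $w_2=0$.

If $U\ne\emptyset$, build nested $(\rho/4)$-nets $N_\rho$ of $U$ for $\rho\in\mathcal G$. By (3), the expected cost is at most $mh^{-2}(1+8Lh)$. Let $I$ contain one point from each component of the graph that $G_\sigma$ induces on $N_\sigma$. Define
$$K=|N_{1/h}|+hH_0^2,\qquad w_2(v)=\sum_{\rho\in\mathcal G}\rho\,\mathbf 1\{v\in N_\rho\}+\frac{K}{h|I|}\mathbf 1\{v\in I\}.$$
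Add to $\mathcal B$ all powers of two in $[K/(hH_0),2K]$. Since $\rho|N_\rho|\le1+8L$ and $H_0^2\le\sqrt M$, both bounds in (6) hold.

Call a point *remote* if it is more than $1/(4h)$ from $U$. Call $U$ *good* if it is nonempty, at most $H_0$ points are remote, and $|I|\le H_0$. We claim that, when $S\le1$, this fails with probability $\lesssim1/h$.

The points of $U$ cut the path in (4) into segments. Call a segment long if its length exceeds $1/(4h)$, and let $Z$ count the edges in long segments. Let $n_i$ be the number of edges in the segment containing edge $i$. Hölder's inequality on each segment gives
$$Z\le(4h)^r\sum_i n_i^r\,\mathsf d(v_i,v_{i+1})^r .$$
Each $n_i$ is stochastically dominated by a sum of two geometric variables with mean $h^2$. So $\mathbb EZ\lesssim h^{3r}$ by (4).

If $U\neq\emptyset$, every remote point lies on a long segment, so there are at most $2Z$ of them. Two points of $U$ joined by a short segment have nearest points in $N_\sigma$ at distance at most $\sigma$, so $|I|\le Z+1$. Also, $\mathbb P(U=\emptyset)\le e^{-m/h^2}\le1/h$. Markov's inequality proves the claim.

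Now let $U$ be good and $|\Gamma|>H$. Then $\Gamma$ contains a point that is not remote, hence a point of $N_\sigma$, and hence a point of $I$. Each non-remote point of $\mathcal C$ lies within $\rho/2$ of a point of $N_\rho\cap\Gamma$. No two share such a point, because $\mathcal C$ is $\rho$-separated. Consequently,
$$k\le|N_\rho\cap\Gamma|+H_0\le K,\qquad \frac{w_2(\Gamma)}\rho\ge|N_\rho\cap\Gamma|+\frac K{hH_0}.$$
Since $K/(hH_0)\ge H_0$, we obtain $\bar k\le2\max\{k,K/(hH_0)\}\le2w_2(\Gamma)/\rho$. This proves (7).

**Step 4: the estimator.** We can simulate a Poisson clock of rate $w(v)$ without computing $w_1(v)$. The part of rate $w_2(v)$ is explicit. For the rest, propose radii $u\in[\sigma/(2H),2\sigma]$ at rate $du$. For each proposal, draw uniform points of $V$ until one lands in $B(v,u)$, and ring if that point is $v$.

A proposal rings with probability $1/|B(v,u)|$ and has expected cost $m/|B(v,u)|$. Running all clocks for time $\tau$ therefore costs at most $m\tau w(V)$ in expectation. Each single draw causes a ring with probability $1/m$. So running the clocks of any nonempty set until the first ring costs at most $m$ in expectation.

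Run all clocks for time $\tau=\sigma^{r-1}\varepsilon^{-2}\log h$. For each ring, at $v$ say, do the following independently.

1. Draw $s$ uniformly from $(\sigma,2\sigma)$. Draw $R\in\mathcal B$ with $\mathbb P(R\ge b)=1/b$ for all $b\in\mathcal B$.
2. Run the search from $(v,s)$, abandoning it if it would read more than $R$ rows.
3. If it returns a set $\Gamma\not\ni1$, run fresh clocks on $\Gamma$ until the first ring, at time $T$. Place an atom of mass $\sigma rs^{r-1}\bar k\,T/\tau$ at $s$.

Let $d\widehat F_\sigma$ be the sum of these atoms. Since $\mathbb ER\le|\mathcal B|$, this step has expected cost at most $m\tau w(V)(2+|\mathcal B|)$. Together with (6) and the cost of the nets, this proves (c).

**Step 5: the error.** Condition on $U$. A successful search is completed with probability $1/\bar k$, and $T$ is exponential with rate $w(\Gamma)$. Let $\sum_v^*$ run over those $v$ whose search at $s$ succeeds with $\bar k<\infty$ and $1\notin\Gamma$. By Campbell's formula, the mean measure has density
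$$rs^{r-1}{\sum_v}^*\frac{w(v)}{w(\Gamma)}\le rs^{r-1}\beta(s).$$
This proves (a).

Suppose that $S\le1$ and (7) holds. The components avoiding $1$ at scales above $\sigma$ are pairwise nested or disjoint, and each is a union of components of $G_\sigma$. So there are at most $2\beta(\sigma)\le2\sigma^{-r}$ of them. Each is counted in full unless $\gamma\le1/h$, which excludes a set of scales of length at most $2/h$. The bias is therefore $\lesssim\sigma^{r-1}\sigma^{-r}/h=\varepsilon$.

By (7) and (5), the variance of the total mass is
$$\frac{2\sigma r^2}{\tau}\int_\sigma^{2\sigma}s^{2r-2}{\sum_v}^*\frac{w(v)\bar k}{w(\Gamma)^2}\,ds
\lesssim\frac{\sigma^{2r-1}}\tau\sum_{\Gamma\not\ni1}\int_{(\sigma,2\sigma)\cap[a_\Gamma,b_\Gamma)}\frac{ds}{\max(\gamma/2,1/h)}.$$
Each integral on the right is $\lesssim\log h$. So the variance is $\lesssim\sigma^{r-1}\tau^{-1}\log h=\varepsilon^2$. The process $\widehat F_\sigma$ has independent increments, and Doob's inequality bounds its conditional expected supremum error by a multiple of $\varepsilon$.

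If (7) fails, that conditional expectation is at most $2S\le2$ by the proof of (a). This happens with probability $\lesssim1/h\le\varepsilon$, which proves (b). ∎

### A.3 Proof of Theorem 4.1

**Step 1: estimation at a given scale.** For $\lambda>0$ and $\eta\le1/2$, we construct a random measure $d\widehat F$ whose mean measure is at most $dF$, such that
$$\mathbb E\|\widehat F-F\|_\infty\lesssim\eta\lambda^r\quad\text{if }S\le\lambda^r,\tag{8}$$
$$\mathbb E(\text{cost})\lesssim m\,(L/\lambda+\sqrt M)\,\eta^{-1-1/r}\log^3(1/\eta).\tag{9}$$
By rescaling the metric, we may take $\lambda=1$. Let $\sigma_0$ be the largest power of two not exceeding $\eta^{1/r}$.

For scales above $\sigma_0$, build a $\rho$-net $N$ of $V$ with $\rho=\eta\sigma_0$, at cost at most $m(1+2L/\rho)$. Let $\beta_N$ be the function $\beta$ of the subspace $N$. Then
$$\beta(s+2\rho)\le\beta_N(s+2\rho)\le\beta(s).$$
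The first inequality holds because every component of $G_{s+2\rho}$ meets $N$. The second follows by moving each point of a path in $G_s$ to a nearest net point. Give $d\widehat F$ the density $rs^{r-1}\beta_N(s+2\rho)$ on $(\sigma_0,\infty)$. If $S\le1$, the missing mass is at most
$$2\rho r\sum_{\ell_e>\sigma_0}\ell_e^{r-1}\le2r\rho/\sigma_0=2r\eta .$$

For scales below $\sigma_0$, apply Lemma A.1 for each $j\ge1$ with $\sigma_j=2^{-j}\sigma_0$. Take $\varepsilon_j$ to be the largest power of two not exceeding $\eta/j^2$. Then $\sum_j\varepsilon_j\lesssim\eta$, $\sum_jh_j^{-1}\le1$, and
$$\sum_j\sigma_j^{r-1}\varepsilon_j^{-2}\log^3h_j\lesssim\eta^{-1-1/r}\sum_j2^{-j(r-1)}j^4\{j+\log(1/\eta)\}^3 .$$
The last sum is $\lesssim\log^3(1/\eta)$ because $r>1$. This proves (8) and (9). The expected total number of proposals is finite, so almost surely only finitely many windows require any work.

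**Step 2: finding the scale.** Read $D=\max_y\mathsf d(1,y)$. Since $\ell_e\le D\le L$, we have $D/m\le S^{1/r}\le mD$. Put $\lambda_i=2^{-i}mD$ for $i\ge0$. Let $i^*\le2\log_2m$ be the last index with $\lambda_i^r\ge S$.

Run Step 1 at $\lambda_0,\lambda_1,\dots$ with a small constant accuracy $\eta_0(r)$. Stop at the first $i$ with $\widehat F(\infty)\ge2^{-r-1}\lambda_i^r$. Since $S>2^{-r}\lambda_{i^*}^r$, (8) shows that run $i^*$ meets this condition with probability at least $0.99$. Since $\mathbb E\widehat F(\infty)\le S$, run $i^*-u$ meets it with probability at most $2^{r+1-ur}$. These last bounds sum to less than $0.01$ over $u\ge10$.

With probability at least $0.98$, we therefore stop at a scale with $S\le\lambda^r\le2^{10r}S$. By (9), runs $0,\dots,i^*$ have total expected cost $\lesssim m(M+\sqrt M\log m)\lesssim mM$.

**Step 3: the silhouette.** Run Step 1 afresh at the selected $\lambda$, with accuracy $c_r\eta$ for a small constant $c_r$. The resulting measure is almost surely supported on $[0,1]$. Convert it to a function by Lemma 2.1, returning zero if the measure is zero.

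Also abort Steps 2–3 and return zero if their cost reaches a large constant times $mM\eta^{-1-1/r}\log^3(1/\eta)$. By (8), (9) and Markov's inequality, the output is uniformly within $\eta$ of $\phi$ with probability at least $3/4$.

Let $f$ be the pointwise median of $O(\log(1/\eta))$ independent outputs, clipped to $[0,1/2]$. Then $\|f-\phi\|_\infty\le\eta$ with probability at least $1-\eta^2$, so $\mathbb E\|f-\phi\|_\infty^2\le2\eta^2$. Finally, set
$$\widehat\phi(t)=\inf_{u\in\mathbb Q\cap[0,1]}\{f(u)+|t-u|\}.$$
This function is $1$-Lipschitz. Since $\phi$ is also $1$-Lipschitz, $\|\widehat\phi-\phi\|_\infty\le\|f-\phi\|_\infty$. ∎

### A.4 Proofs of Lemma 4.2 and Theorem 5.1

Note that $1+1/r<\vartheta<2$. The expected cost of (1) is therefore
$$\lesssim mM\sum_{j\ge J}p_j2^{j(1+1/r)}j^4\lesssim4^JmM .$$

Write $\widetilde\phi-\phi=\sum_{j\ge J}\Delta_j$, where $\Delta_J=\widehat\phi^{(J)}-\phi$ and the later $\Delta_j$ are the corrections in (1). Theorem 4.1 gives
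$$\mathbb E\|\Delta_j\|_\infty\lesssim2^{-j},\qquad\mathbb E\|\Delta_j\|_\infty^2\lesssim4^{-j}/p_j,\qquad\mathbb E\|\Delta_j'\|_{L^2}^2\le4/p_j .$$
The first bound permits termwise expectation. The resulting sum telescopes to zero, so $\widetilde\phi$ is unbiased.

Fix $j$, and let $f=\sum_i\epsilon_i\omega_i\Delta_{ij}$ with independent random signs $\epsilon_i$. On a grid of mesh $4^{-j}$, the sub-Gaussian maximal inequality gives
$$\mathbb E\max|f|\lesssim\|\omega\|_2\,2^{-j}\sqrt{j/p_j}.$$
Between grid points, $f$ changes by at most $2^{-j}\|f'\|_{L^2}$, and $\mathbb E\|f'\|_{L^2}^2\le4\|\omega\|_2^2/p_j$. By symmetrization,
$$\mathbb E\Big\|\sum_i\omega_i(\Delta_{ij}-\mathbb E\Delta_{ij})\Big\|_\infty\lesssim\|\omega\|_2\,2^{-j}\sqrt{j/p_j}.$$
Summing over $j\ge J$ and using $\vartheta<2$ proves Lemma 4.2.

For Theorem 5.1, apply the lemma with $\omega_i=\widehat\omega_i/\sqrt n$. Then apply it conditionally on the multipliers, with $\omega_i=(\zeta_i-\bar\zeta)\widehat\omega_i/\sqrt n$, where $\bar\zeta$ is their average. In both cases $\mathbb E\|\omega\|_2\le1/\kappa$. ∎

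### A.5 Lower-bound constructions

Call two finitely supported laws $\nu_0,\nu_1$ on outcomes a *$(\Delta,\Omega)$-pair* in degree $d$ if both of the following hold.

- For some $t_0$, the value $\phi_d(t_0)$ is constant under each law, and the two constants differ by $\Delta$.
- For every deterministic procedure on one outcome, the total variation distance between its transcripts under $\nu_0$ and $\nu_1$ is at most $\mathbb E_{\nu_0}(\text{cost})/\Omega$.

Put $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$. For $\theta\in[1/2,3/4]$, let $P_\theta\in\mathcal P$ have a fixed covariate law, with $Y^0\sim\nu_{1/2}$ and $Y^1\sim\nu_\theta$ jointly independent of $(X,A)$. At $\theta=1/2$, take $Y^1=Y^0$.

The first lemma shows that the cost cannot be shared among units. Its orthogonality argument follows O'Donnell and Servedio (2007).

**Lemma A.2.** *For a $(\Delta,\Omega)$-pair, put $n_*=\min(n,Q/\Omega)$. The output laws of any procedure with budget $Q$ under $P_\theta$ and $P_{1/2}$ are within $3(\theta-1/2)\sqrt{n_*}$ in total variation. Every estimator with budget $Q$ satisfies*
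$$\sup_\theta\mathbb E_\theta|\check\psi(t_0)-\psi_d(t_0)|\ge\frac\Delta{24}\min(1,n_*^{-1/2}).$$

*Proof.* Condition on the covariates, the treatments and the random seed, whose law does not depend on $\theta$. After discarding repeated evaluations, the procedure is a finite decision tree. The outcome vectors leading to a given leaf form a product set $\prod_i\Pi_i$. The score for $\theta$ is therefore $\sum_{i:A_i=1}s_i$, where
$$s_i=\frac{(\nu_1-\nu_0)(\Pi_i)}{\nu_\theta(\Pi_i)},\qquad|s_i|\le4 .$$
For $i\ne j$, $\mathbb E_\theta s_is_j$ is the total mass of a product measure with two factors $\nu_1-\nu_0$. It is thus zero.

Let $Q_i$ count the evaluations on unit $i$. Once the other outcomes are fixed, the sets $\Pi_i$ are the leaves of a decision tree on $Y_i$. Apply the second property of the pair, average over the other outcomes, and use $\nu_0\le4\nu_\theta$. This gives $\mathbb E_\theta|s_i|\le8\,\mathbb E_\theta Q_i/\Omega$. Hence
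$$\mathbb E_\theta s_i^2\le\min(16,\ 32\,\mathbb E_\theta Q_i/\Omega).$$

After removing the conditioning, the Fisher information is at most $32n_*$ for every $\theta$. The total variation distance is then at most $\frac12(\theta-\frac12)\sqrt{32n_*}$, which proves the first claim.

For the second, take $\theta-1/2=\frac16\min(1,n_*^{-1/2})$. The total variation distance is at most $1/2$, and the two values of $\psi_d(t_0)$ differ by $(\theta-1/2)\Delta$. Le Cam's two-point inequality bounds the risk below by a quarter of this difference. ∎

The next construction uses the familiar $mK$ cost of assigning $m$ points to $K$ clusters (compare Mettu and Plaxton, 2004). The arms of the star connect the clusters while adding little to the silhouette's denominator.

**Lemma A.3.** *For every integer $1\le K\le m/6$, there is a pair of laws on Euclidean metrics in degree zero with*
$$\Omega=mK/8,\qquad\Delta\ge\frac1{6\{2+6^{r-1}(K/M)^r\}},\qquad\phi(t_0)\in\{0,\Delta\}.$$

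*Proof.* Put $b=\lfloor m/(3K)\rfloor\ge2$, $m'=m-1-Kb\ge m/2$ and $\delta=1/(3m)$. Let $e_0,\dots,e_K,f_1,\dots,f_{m'}$ be orthonormal. The outcome consists of:

- the origin;
- the points $je_a/(3b)$ for $1\le j\le b$ and $1\le a\le K$, which carry the label $a$;
- $m'$ *probes* $e_{z_i}/3+\delta f_i$, which carry the labels $z_i$.

Under $\nu_0$, the $z_i$ are independent and uniform on $\{1,\dots,K\}$. To obtain $\nu_1$, change one uniformly chosen $z_i$ to $0$. All distances are below one.

There are $Kb$ bars of length $1/(3b)$, and one bar of length $\delta$ for each probe with a nonzero label. Their tents vanish at $t_0=1/6$. Under $\nu_1$ there is also a bar of length $(1/9+\delta^2)^{1/2}\ge1/3$, whose tent equals $1/6$ at $t_0$. Since $m'\delta^r\le3^{-r}$, we get $\Delta\ge1/\{6(2+Kb^{1-r})\}$. The stated bound follows from $b\ge m/(6K)$ and $M^r=m^{r-1}$.

An evaluation involving a probe reveals only whether the two points share a label. Say that a probe is *matched* if some evaluation involving it answers yes. Changing the label of an unmatched probe to $0$ leaves the transcript unchanged. So the total variation distance is at most
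$$\frac1{m'}\sum_i\nu_0(\text{probe }i\text{ is matched}).$$

Fix all labels except $z_i$. Suppose the run with $z_i=0$ compares probe $i$ with $u$ distinct labels. Under $\nu_0$, that probe is matched with probability $u/K$. The $j$th of these comparisons is reached with probability $1-(j-1)/K$. The expected number of evaluations involving probe $i$ is thus at least $u/2$.

Each evaluation involves at most two probes. The displayed average is therefore at most $4\,\mathbb E_{\nu_0}(\text{cost})/(m'K)$, and $m'\ge m/2$ completes the proof. ∎

**Lemma A.4.** *For $d\ge1$ and $m\ge4d+2$, there is a $(1/4,m^2/16)$-pair in degree $d$.*

*Proof.* Split $V$ into $d$ two-point sets and two sets $W,W'$ of size at least $m/4$. Under $\nu_0$, the distance is $1$ within each two-point set and between $W$ and $W'$. All other distances between distinct points are $1/2$. Under $\nu_1$, one uniformly chosen distance between $W$ and $W'$ is lowered to $3/4$. All nonzero distances lie in $[1/2,1]$, so these are metrics.

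Under $\nu_0$, the complex at scales in $[1/2,1)$ is the join of $d$ copies of $S^0$ with a disjoint union of two simplices. It is homotopy equivalent to $S^d$, so $\mathcal D_d=\{(1/2,1)\}$. Under $\nu_1$, the extra edge makes the last factor contractible, so $\mathcal D_d=\{(1/2,3/4)\}$. The silhouettes differ by $1/4$ at $t_0=3/4$.

The transcripts agree unless the run under $\nu_0$ evaluates the altered distance. This has probability at most the cost of that run divided by $|W||W'|\ge m^2/16$. ∎

### A.6 Proofs of Theorems 4.3 and 5.2 and Corollary 5.3

*Proof of Theorem 4.3.* Use Lemma A.3 with $K=\lceil M\rceil$ when $d=0$, and Lemma A.4 otherwise. For large $m$, this gives a pair with $\Delta\gtrsim1$ and $\Omega\gtrsim\chi_d$. Lemma A.2 yields the lower bound.

For the upper bound, use the first $n'=\min\{n,\lfloor Q/(C\chi_d)\rfloor\}$ units, with $C$ large, and return zero if $n'=0$. The exact IPW estimator on these units is unbiased. Its summands vanish at $0$ and are $\kappa^{-1}$-Lipschitz. Since $\|f\|_\infty\le\|f'\|_{L^2}$ whenever $f(0)=0$, its risk is at most $1/(\kappa\sqrt{n'})$.

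For $d\ge1$, this estimator fits within the budget. For $d=0$, replace the silhouettes by surrogates with $J=1$. By Lemma 4.2, the budget is respected and the risk increases by $O(n'^{-1/2})$. ∎

*Proof of Theorem 5.2.* Suppose $Q\le cnmM$. Apply Lemma A.3 with $K=\lceil8c(48/\kappa)^2M\rceil$, which is admissible for large $m$. Then $\Delta$ stays bounded away from zero, and $n_*\le(\kappa/48)^2n$. For large $n$, Lemma A.2 shows that the expected error of $\check\psi$ at $t_0$, maximized over $\theta$, is at least $2\Delta/(\kappa\sqrt n)$.

Under every $P_\theta$, both versions of $\psi^*(t_0)$ are unbiased with variance at most $\Delta^2/(\kappa^2n)$. Indeed, $\phi(t_0)\in\{0,\Delta\}$ and $\mu_a$ does not depend on $x$. The triangle inequality gives
$$\sup_\theta\sqrt n\,\mathbb E_\theta\|\check\psi-\psi^*\|_\infty\ge\Delta/\kappa .\qquad∎$$

*Proof of Corollary 5.3.* Take the pair used for Theorem 4.3, and let $\delta\le\Delta/4$. The law $P_{1/2}$ satisfies $H_0$. The law $P_\theta$ with $\theta=1/2+\delta/\Delta$ has $\|\psi_d\|_\infty\ge\delta$. By Lemma A.2, the two rejection probabilities differ by at most $3\delta\sqrt{n_*}/\Delta$. ∎
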